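# Near-Optimal Worker Selection for Crowdsourced Radio Maps at Every Non-Integer Matérn Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—To build a radio environment map from crowdsourced measurements, a database administrator must choose the $k$ workers whose locations most reduce the average Kriging variance. Auctions for this task have relied on the reduction being submodular, which is false in general. This paper gives a polynomial-time approximation scheme for the problem. It applies in every fixed dimension to a Gaussian field with known mean and a Matérn covariance of any fixed non-integer smoothness, including the differentiable models $3/2$ and $5/2$, provided that there are at most $k$ static sensors. The locations, the map weights, the correlation range and the common noise variance, possibly zero, are arbitrary. The algorithm is local search with exchanges of bounded size. Its local optima also have residual variance within a factor $1+\varepsilon$ of the best design with $(1-\varepsilon)k$ workers. As an application, we obtain a single-price auction with a differentially private price and an additive loss that does not grow with the budget.**

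## I. Introduction

A radio environment map (REM) records the signal strength throughout a service region. A database administrator (DBA) can build one by paying mobile workers for measurements and interpolating them by Kriging. The error of the map depends on which workers are hired, so every incentive mechanism for this task has to solve a selection problem: find $k$ workers that minimize the average Kriging variance.

Hu and Zhang [1], following Ying *et al.* [2], select workers greedily for each candidate price and then draw the price by the exponential mechanism. Their analysis leaves two difficulties. First, its approximation ratio assumes that variance reduction is submodular. This fails even for the exponential covariance in the plane (Section II-B). Second, its sensitivity bound grows linearly with the budget. For privacy parameters at most one, the resulting loss bound exceeds the optimum itself under the same assumption.

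The first difficulty is most serious for differentiable fields. Two nearby workers measure a directional derivative that neither measures alone. Many workers along an almost straight road can jointly determine the derivative across it, although every small group carries almost no information about it. With higher smoothness, the same happens near algebraic curves and at several scales at once.

This paper shows that these interactions do not obstruct approximation. The contributions are as follows, under the assumptions listed in the abstract.

- Exchanging a bounded number of workers at a time yields a $(1-\varepsilon)$-approximation of the best variance reduction. It also yields a $(1+\varepsilon)$-approximation of the best residual variance attainable with $(1-\varepsilon)k$ workers (Theorem 2).
- The analysis rests on a splitting theorem. Every linear combination of measurements is a weighted sum of combinations of bounded size, with almost no increase in total variance or in the number of measurements used (Theorem 4).
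- The scheme gives an auction with a differentially private price and nearly optimal single-price accuracy (Theorem 3).

The exchange size depends only on the dimension, the smoothness and $\varepsilon$, but our bound on it is enormous. The results concern approximability and not practical running time.

## II. Preliminaries

### A. Kriging Model

Fix a dimension $d$ and a non-integer $\nu>0$, and put $\kappa=\lfloor\nu\rfloor$ and $s=\nu+d/2$. The signal $Z$ is a stationary Gaussian field on $\mathbb R^d$ with known mean, taken to be zero. After a change of units, its spectral density is
$$(\rho^{-2}+|\xi|^2)^{-s}.$$
This is the Matérn model with smoothness $\nu$ and range $\rho$. The case $\nu=1/2$ is the exponential covariance.

There is a set $\mathcal S$ of static sensors and a set of $n$ workers, all at distinct locations called *sites*. The measurement at site $z$ is $Y_z=Z(z)+e_z$, where the $e_z$ are independent centered Gaussian errors of variance $\tau^2\ge0$.

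### B. The Objective Function

The map consists of finitely many targets $y$ with weights $w_y\ge0$. For a set $W$ of workers, let
$$V(W)=\sum_y w_y\operatorname{Var}\big(Z(y)\mid Y_z,\ z\in\mathcal S\cup W\big),\qquad f(W)=V(\emptyset)-V(W).$$
With uniform weights, $f$ is the objective in Eqs. (4)–(7) of [1]. Running time is measured in evaluations of $V$.

The function $f$ need not be submodular. Take the exponential covariance with $\tau=0$, one target $y$, and sites $a,b$ with $a$ strictly between $y$ and $b$. Then $\operatorname{Cov}(y,b\mid a)=0$, so $b$ adds nothing to $a$. For a site $c$ off this line, the strict triangle inequality gives
$$\operatorname{Cov}(y,b\mid a,c)=-\frac{\operatorname{Cov}(y,c\mid a)\operatorname{Cov}(c,b\mid a)}{\operatorname{Var}(c\mid a)}<0 .$$
Thus $b$ has positive marginal value given $\{a,c\}$.

### C. An Extension Theorem

Let $C^\nu$ be the space of functions on $\mathbb R^d$ whose derivatives up to order $\kappa$ are bounded and whose derivatives of order $\kappa$ are $(\nu-\kappa)$-Hölder.

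**Theorem 1** (Fefferman [3]; see also [4]). *There are constants $C,D$, depending only on $d,\nu$, with the following property. For every finite $P\subset\mathbb R^d$ and $\tau>0$, there is a linear map $\mathcal T:\mathbb R^P\to C^\nu$ such that:*

1. *if some $F$ has $\|F\|_{C^\nu}\le1$ and $|F-g|\le\tau$ on $P$, then $\|\mathcal Tg\|_{C^\nu}\le C$ and $|\mathcal Tg-g|\le C\tau$ on $P$;*
2. *at each point, the derivatives of $\mathcal Tg$ up to order $\kappa$ depend on at most $D$ values of $g$.*

For $\kappa=0$, one can use Whitney's operator on a maximal $\tau^{1/\nu}$-separated subset of $P$, or $\mathcal T=0$ if $\tau>1$.

## III. The Mechanism Design

### A. Winner Selection

A *$p$-exchange* replaces at most $p$ workers of the current design by equally many others. The algorithm starts from any $k$ workers and, in each round, performs the $p$-exchange that minimizes $V$. A round takes $n^{O(p)}$ evaluations.

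**Theorem 2.** *For every $d$, non-integer $\nu>0$ and $\varepsilon\in(0,1)$, there is a $p$ such that the following holds whenever $|\mathcal S|\le k\le n$. Let $L$ be the design after $t$ rounds.*

*(a) If $t\ge Ck\log(2/\varepsilon)$, for an absolute constant $C$, then*
$$f(L)\ge(1-\varepsilon)\max_{|O|\le k}f(O).$$

*(b) For every $t$,*
$$V(L)\le(1+\varepsilon)\min_{|O|\le(1-\varepsilon)k}V(O)+e^{-t/(2k)}V(\emptyset).$$

*Every design that no $p$-exchange improves satisfies both bounds, without the additive term.*

The proof is in Section IV.

### B. Price Selection

Let $B$ be the budget and $\Pi$ a finite set of prices, with $\lfloor B/\pi\rfloor\ge|\mathcal S|$ for all $\pi\in\Pi$. Let $f^*_\pi$ be the best value of at most $\lfloor B/\pi\rfloor$ workers whose bids are at most $\pi$. Let $\Delta$ be the largest eigenvalue of the matrix $\big(\sqrt{w_yw_{y'}}\operatorname{Cov}(Z(y),Z(y'))\big)_{y,y'}$. It depends on neither the bids nor the budget.

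Given $\alpha\in(0,1)$ and $\epsilon_0\in(0,1]$, put $\gamma=\alpha\epsilon_0/(4\ln|\Pi|+2)$. For each price, run the algorithm with accuracy $\gamma$ on the eligible workers, taking all of them if the budget allows. Call the resulting value $f_\pi$. Draw $\pi$ with probability proportional to
$$(f_\pi+\Delta/\gamma)^{\epsilon_0/(4\gamma)},$$
and pay $\pi$ to each selected worker.

**Theorem 3.** *The auction is budget feasible and individually rational, and its price is $\epsilon_0$-differentially private in the bids. Misreporting gains at most $\epsilon_0\max\Pi$ in expectation. Moreover,*
$$\mathbb E f_\pi\ge(1-\alpha)\max_{\pi\in\Pi}f_\pi^*-\frac{4\Delta\ln|\Pi|}{\epsilon_0}.$$
*The running time is polynomial for fixed $d,\nu,\alpha,\epsilon_0$ and $|\Pi|$.*

*Proof:* Removing a worker lowers $f$ by $\sum_yw_y\operatorname{Cov}(Z(y),X)^2\le\Delta$, where $X$ is his normalized innovation. Hence one bid changes $f_\pi^*$ by at most $\Delta$. For neighboring bid profiles,
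$$f'_\pi+\Delta/\gamma\ge(1-\gamma)(f_\pi+\Delta/\gamma).$$
So the score $\ln(f_\pi+\Delta/\gamma)$ has sensitivity at most $2\gamma$, and privacy follows from the exponential mechanism [5]. The expected score is within $4\gamma\ln|\Pi|/\epsilon_0$ of the maximum. Jensen's inequality and $e^{-x}\ge1-x$ give the accuracy bound.

At a fixed price, a bid determines only eligibility, so truthful bidding is optimal and yields utility in $[0,\max\Pi]$. Privacy of the price then bounds the gain from misreporting. The remaining claims hold by construction. ■

As in Theorem 3 of [1], the privacy guarantee covers the price and not the identities of the winners.

## IV. Theoretical Analysis

### A. From Splitting to Exchanges

For a finite set $P$ of sites and $\mu\in\mathbb R^P$, let $\|\mu\|^2=\operatorname{Var}(\sum_z\mu_zY_z)$. We view $\mathbb R^A$ as a subspace of $\mathbb R^P$ when $A\subseteq P$.

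**Definition 1.** $P$ is *$(\delta,p)$-splittable* if there is a finite family of weights $\theta_j>0$ and sets $I_j\subseteq A_j\subseteq P$, with $1\le|A_j|\le p$, such that:

- (S1) $\sum_j\theta_j\mathbf 1[z\in I_j]\le1$ for every site $z$;
- (S2) $\sum_j\theta_j|I_j|\ge(1-\delta)|P|$ and $\sum_j\theta_j|A_j|\le(1+\delta)|P|$;
- (S3) every $\mu\in\mathbb R^P$ has pieces $\mu_j\in\mathbb R^{A_j}$, equal to $\mu$ on $I_j$, with
$$\sum_j\theta_j\mu_j=\mu,\qquad\sum_j\theta_j\|\mu_j\|^2\le(1+\delta)\|\mu\|^2 .$$

The family does not depend on $\mu$. Call $z$ *heavy* if $\sum_j\theta_j\mathbf 1[z\in A_j]>2$, and *light* otherwise. For $\delta\le1/2$, there are at most $2\delta|P|$ heavy sites, and $|P|/(2p)\le\sum_j\theta_j\le2|P|$.

**Theorem 4.** *For every $d$, non-integer $\nu>0$ and $\delta>0$, there is a $p$ such that every finite set of sites is $(\delta,p)$-splittable, for all $\rho>0$ and $\tau\ge0$.*

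We first deduce Theorem 2. Regard a random map $X=(X_y)$ as an element of a Hilbert space with $\|X\|^2=\sum_yw_y\mathbb EX_y^2$. Let $\hat Z_W$ be the Kriging map from $\mathcal S\cup W$.

**Lemma 1.** *For $0<\delta\le1/32$ there is a $p$ with the following property. Let $|L|=k\ge|\mathcal S|$ and $|O|\le(1-16\delta)k$. If $G$ is the largest decrease of $V(L)$ attainable by a $p$-exchange, then*
$$kG\ge V(L)-V(O)-2\delta\|\hat Z_O-\hat Z_L\|^2 .$$

*Proof:* We may assume that $k$ is large, since for $k\le p$ one exchange reaches the optimum. Take a $(\delta,p_1)$-splitting of $P=\mathcal S\cup L\cup O$. For each target, apply (S3) to the difference between the Kriging weights of $O$ and $L$. This writes $X=\hat Z_O-\hat Z_L$ as $\sum_j\theta_jX_j$. Put $g_j=2\langle Z-\hat Z_L,X_j\rangle-\|X_j\|^2$. Then
$$\sum_j\theta_jg_j\ge V(L)-V(O)-\delta\|X\|^2. \tag{1}$$

Move $j$ adds $A_j\cap(O\setminus L)$ and deletes the set $B_j$ of light sites in $I_j\cap(L\setminus O)$. Let $n_j$ be its net change in size. By (S1), (S2) and $|P|\le3k$,
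$$\sum_j\theta_jn_j\le|O|-k+5\delta|P|\le-\delta k.$$
Say that $j,j'$ *conflict* if $B_j$ meets $A_{j'}$ or $B_{j'}$ meets $A_j$. The moves conflicting with a given one have total weight at most $3p_1$.

Choose a large integer $q\ge12$ and put $\gamma=\delta/(12q)$. Set $\theta_j'=(1+\gamma)\theta_j$ if $g_j>0$, and $\theta'_j=\theta_j$ otherwise. The total $N$ of these weights lies in $[k/(2p_1),12k]$. Draw $q$ moves independently with probabilities $\theta'_j/N$. Each has expected net change at most $-\delta/24$.

Let $\mathcal E$ be the event that no two draws conflict and that their total net change is nonpositive. Choose $q$ by Hoeffding's inequality and then take $k$ large. Then $\mathcal E$ has probability at least $1-\gamma/2$, even conditioned on one draw or on two nonconflicting draws.

On $\mathcal E$, the map $\hat Z_L+\sum_aX_{j_a}$ gives coefficient zero to every deleted worker. It is therefore a predictor for a design reachable by a $qp_1$-exchange. With $p\ge qp_1$, on $\mathcal E$ we have
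$$G\ge\sum_ag_{j_a}-\sum_{a\ne b}\langle X_{j_a},X_{j_b}\rangle .$$
Multiply by $\mathbf 1_{\mathcal E}$ and take expectations. The choice of $\theta'$ gives
$$\frac NqG\ge\sum_j\theta_jg_j-\frac{q-1}N\sum_{j,j'}\theta_j\theta_{j'}c_{jj'}\langle X_j,X_{j'}\rangle,$$
where $c_{jj'}=0$ for conflicting pairs and $|c_{jj'}-1|\le3\gamma$ otherwise. By Cauchy–Schwarz and (S3), the double sum is at most $(1+6\gamma N+6p_1)\|X\|^2$. For large $k$, the subtracted term is thus at most $\delta\|X\|^2$. Now use (1) and $N/q\le k$. ■

*Proof of Theorem 2:* For (b), take $\delta=\varepsilon/32$ and use $\|\hat Z_O-\hat Z_L\|^2\le2V(L)+2V(O)$. Lemma 1 shows that each round multiplies any positive excess of $V(L)$ over $(1+\varepsilon)V(O)$ by at most $1-1/(2k)$.

For (a), we first show that workers can be removed cheaply. Let $|W|\ge k/2$. Apply a $(1/6,p_0)$-splitting of $\mathcal S\cup W$ to $\hat Z_W-\hat Z_\emptyset$, whose squared norm is $f(W)$. Subtracting the piece $X_j$ from $\hat Z_W$ eliminates every worker of $I_j$. By orthogonality, it increases the error by $\|X_j\|^2$. The pieces for which $I_j$ meets $W$ have total weight at least $|W|/(2p_0)$. Hence some worker can be removed at cost at most $3p_0f(W)/|W|$.

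For large $k$, repeating this from an optimal design gives a set $O$ of size at most $(1-16\delta)k$ that retains a fraction $1-O(p_0\delta)$ of the optimum. Since $\|\hat Z_O-\hat Z_L\|^2\le2f(L)+2f(O)$, Lemma 1 yields
$$kG\ge(1-4\delta)f(O)-(1+4\delta)f(L).$$
The deficit of $f(L)$ relative to $(1-8\delta)f(O)$ shrinks by a factor $1-1/k$ per round. Taking $\delta$ small proves (a). For local optima, put $G=0$. ■

The rest of this section proves Theorem 4. We may assume $\tau>0$: for fixed $P$, the norm is positive definite at $\tau=0$ and continuous in $\tau$, while $p$ will not depend on $\tau$.

### B. Analytic Tools

Spatial distances and closed balls $B(z,\ell)$ use the maximum norm. A *vector* is a pair $u=(\lambda,n)$, where $n\in\mathbb R^P$ and $\lambda$ is a finite combination of point evaluations of derivatives of order at most $\kappa$. Define
$$\|u\|_\rho^2=\int|\hat\lambda(\xi)|^2(\rho^{-2}+|\xi|^2)^{-s}d\xi+\tau^2|n|_2^2,\qquad0<\rho\le\infty .$$
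This norm increases with $\rho$, and $\|u\|_{K\rho}\le K^s\|u\|_\rho$ for $K\ge1$. We identify $\mu\in\mathbb R^P$ with the *real* vector $(\sum_z\mu_z\delta_z,\mu)$, which recovers the norm of Definition 1. Smooth functions multiply both components, and $u(\psi)$ means $\lambda(\psi)$.

The *jet* $J_zu$ has zero second component and sends $\psi$ to $u(\psi_z)$, where $\psi_z$ is the Taylor polynomial of degree $\kappa$ of $\psi$ at $z$. Note that $J_zJ_{z'}=J_z$. Put
$$|u|_{z,\ell}^2=\sum_{|\alpha|\le\kappa}\ell^{2(\nu-|\alpha|)}\,u\big((\cdot-z)^\alpha\big)^2 .$$
This increases with $\ell$. It changes by a bounded factor when $z$ moves by $O(\ell)$ or $\ell$ changes by a bounded factor.

**Lemma 2.** *We have $\|J_zu\|_\ell\le C|u|_{z,\ell}$. If $u$ is supported in $B(z,K\ell)$, then*
$$|u|_{z,\ell}+\|(I-J_z)u\|_\infty\le C_K\|u\|_\ell .$$
*For some $N=N(\delta,K)\ge\kappa$, every such $u$ that annihilates all polynomials of degree at most $N$ satisfies $\|u\|_\infty\le(1+\delta)\|u\|_\ell$.*

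*Proof:* Rescale to $z=0$ and $\ell=1$. The first bound holds because $\kappa<\nu$. For a cutoff $\chi$ equal to one near the ball, $|u(g)|\le C\|u\|_1\|\chi g\|_{H^s}$. Monomials $g$ give the bound on $|u|_{0,1}$.

Fix $\Xi\ge1$. For $|\xi|\le\Xi$ and $N\ge\kappa$, the degree-$N$ Taylor remainder of $e^{-i\xi\cdot x}$, multiplied by $\chi$, has $H^s$ norm at most $c_N|\xi|^{\kappa+1}$, where $c_N\to0$. The function $|\xi|^{2\kappa+2-2s}$ is locally integrable. This controls the low frequencies in both remaining claims. For $|\xi|>\Xi$, the ratio of $|\xi|^{-2s}$ to $(1+|\xi|^2)^{-s}$ is bounded and tends to one as $\Xi\to\infty$. Choose $\Xi$ first and then $N$. ■

Fix any translate of the dyadic grid. A *bump* for a cube $Q$ of side $\ell(Q)=\ell$ is a smooth function supported in the concentric cube $3Q$, with $|\partial^\alpha\psi|\le\ell^{-|\alpha|}$ for $|\alpha|\le2\lceil s\rceil$. Let $b_Q(u)=\ell^\nu\sup|u(\psi)|$, with the supremum over these bumps.

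**Lemma 3.** $\sum_{\ell(Q)\le K}b_Q(u)^2\le C_{K,\rho}\|u\|_\rho^2$.

*Proof:* Let $F_\ell=\sum_{\ell(Q)=\ell}c_Q\ell^\nu\psi_Q$ for bumps $\psi_Q$, and let $c_\ell$ be the Euclidean norm of its coefficients. Bounded overlap and interpolation give $\|F_\ell\|_{L^2}\le C\ell^sc_\ell$ and $\|F_\ell\|_{H^{2s}}\le C_K\ell^{-s}c_\ell$. So for $\ell'\le\ell$,
$$|\langle F_\ell,F_{\ell'}\rangle_{H^s}|\le C_K(\ell'/\ell)^sc_\ell c_{\ell'}.$$
Summing gives $\|\sum_\ell F_\ell\|_{H^s}^2\le C_K\sum_Q c_Q^2$, and duality finishes the proof. ■

**Lemma 4.** *For small $\delta>0$ there are a smooth $w$ supported in $B(0,1)$ and constants $c_1,c_2>0$, $t_\delta\ge1$ as follows. Put $w_{x,t}=w((\cdot-x)/t)$ and*
$$d\sigma_\rho=c_1t^{2\nu-d-1}e^{-c_2t^2/\rho^2}\,\mathbf 1[0<t\le t_\delta\rho]\,dx\,dt .$$

*(i) The integral $\int u(w_{x,t})^2d\sigma_\rho$ is within a factor $1\pm\delta$ of the first term of $\|u\|_\rho^2$.*

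*(ii) Suppose that, for each $t\le t_\delta\rho$, functions $\phi_{j,t}$ satisfy $\sum_j\phi_{j,t}^2\le1$ and $|\partial^\alpha\phi_{j,t}|\le C(\Lambda_0t)^{-|\alpha|}$ for $1\le|\alpha|\le2\lceil s\rceil$. Suppose also that each ball of radius $t$ meets at most $C$ of their supports. If $\Lambda_0$ is large in terms of $\delta,\rho$, then $\int\sum_ju(\phi_{j,t}w_{x,t})^2d\sigma_\rho$ is at most $1+4\delta$ times that first term.*

*Proof:* For (i), take $\rho=1$ and use
$$(1+|\xi|^2)^{-s}=\frac2{\Gamma(s)}\int_0^\infty t^{2s-1}e^{-t^2}e^{-t^2|\xi|^2}dt .$$
Truncating at a large $t$ causes a uniformly small relative error. So does replacing $e^{-|\xi|^2}$ by $|\hat w(\xi)|^2$, when $w\in C_c^\infty$ is chosen so that their difference is a small multiple of $(1+|\xi|)^{-2s-1}$. Apply Plancherel's identity and rescale.

For (ii), write $\phi_{j,t}=\phi_{j,t}(x)+(\phi_{j,t}-\phi_{j,t}(x))$. Let $Q\ni x$ have side in $[t,2t)$. Then
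$$\Big(\sum_ju(\phi_{j,t}w_{x,t})^2\Big)^{1/2}\le|u(w_{x,t})|+C_\delta\Lambda_0^{-1}t^{-\nu}b_Q(u).$$
Integrate, using (i) and Lemma 3 with the second component of $u$ set to zero. ■

### C. Induction on the Number of Measurable Derivatives

Let $r$ be the dimension of the space of polynomials of degree at most $\kappa$.

**Definition 2.** A set $U\subset B(z,\ell)$ of sites is *$(a,p,\zeta)$-weak* in this ball if, for every $A\subseteq U$ with $|A|\le p$, the inequality $|u|_{z,\ell}\le\zeta\|u\|_\ell$ holds on a subspace of $\mathbb R^A$ of codimension at most $a$.

Informally, no small group of sites measures more than $a$ directions of the local Taylor polynomial. The notion passes to subsets and is invariant under dilation, with $\tau$ rescaled. Every set is $(r,p,\zeta)$-weak.

**Proposition 1.** *For $0\le a\le r$, $\delta>0$ and $0<\rho_0\le1$, there are $p,\zeta$ such that, for every $\tau>0$, every set that is $(a,p,\zeta)$-weak in $B(0,1)$ is $(\delta,p)$-splittable for $\|\cdot\|_{\rho_0}$.*

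*Proof of Theorem 4 from Proposition 1:* Rescale to $\rho=1$. Take a grid of large side $K$, shifted so that at most $2d\delta|P|$ sites lie within $\delta K$ of a cell boundary. Take a nonnegative smooth partition of unity $\chi_Q$ that differs from the cell indicators only in this boundary region.

Lemma 4 gives $\sum_Q\|\chi_Q\mu\|^2\le(1+C\delta)\|\mu\|^2$. Split the sites in each support by Proposition 1, with $a=r$ and $\rho_0=1/K$. Intersect the resulting sets $I_j$ with $\{\chi_Q=1\}$. The union of these families is a $(C\delta,p)$-splitting. ■

We prove Proposition 1 by induction on $a$. If $a=0$, weakness of a single site gives $1\le\zeta^2(C+\tau^2)$. For small $\zeta$ the noise then dominates, and singletons form a splitting.

Now let $a\ge1$ and write $\|\cdot\|=\|\cdot\|_{\rho_0}$. It suffices to obtain a $(C\delta,p)$-splitting when $\delta$ is a small power of two. Set $\eta=\delta^4$. Choose $\Lambda$ with $\eta\Lambda\ge\max(1,\Lambda_0)$, and put $\rho_1=\rho_0/(2\Lambda t_\delta)$. Take $p',\zeta'$ for which the case $a-1$ holds with accuracy $\delta$ at both ranges $\rho_0$ and $\rho_1$.

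From here on, $C$ depends only on $d,\nu,\rho_0$. Constants $C'$ may also depend on $\delta$ and the parameters just chosen, but not on parameters chosen later.

Call a ball of radius at most one *strong* if its sites are not $(a-1,p',\zeta')$-weak in it. If $B(0,1)$ is not strong, the induction hypothesis applies. Otherwise define
$$H(x)=\inf\{\ell+|x-z|:B(z,\ell)\text{ is strong}\}.$$
This function is $1$-Lipschitz and at most two on $P$. It is positive because $\tau>0$ makes all sufficiently small balls weak.

Shift the dyadic grid uniformly at random by a vector in $[0,1)^d$. A *leaf* is a maximal cube $Q$ containing a site $x$ with $4\ell(Q)\le H(x)$. Every site $x$ in a leaf $Q$ satisfies
$$3\ell(Q)\le H(x)<8\ell(Q). \tag{2}$$
Thus $B(x,\ell(Q))$ is not strong. By induction, every subset of $P\cap Q$ is $(\delta,p')$-splittable at range $\rho_Q=\rho_1\ell(Q)$.

### D. Cutting into Blocks

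Fix an integer $m\ge2$. Let $n(Q)$ count the sites in $Q$, and put $[Q]=\lfloor n(Q)/m\rfloor$. Process each occupied unit cube $Q$ by the following recursion.

1. If $[Q]=0$, output the *ordinary block* $Q$ and stop.
2. Otherwise let $Q'\subseteq Q$ be the smallest cube with $[Q']=[Q]$ that is not strictly inside a leaf. If $Q\setminus Q'$ contains a site, output it as an ordinary block with *top* $Q$ and *hole* $Q'$.
3. If $Q'$ is a leaf, output it as a *crowded block*. Otherwise process its occupied children.

A block without a hole is its own top. The blocks partition $P$. Ordinary blocks have fewer than $m$ sites, and crowded blocks have at least $m$. By induction, processing $Q$ makes at most $2[Q]-1$ calls of positive value when $[Q]\ge1$. So there are at most $C(|P|/m+1)$ blocks.

Choose smooth cutoffs $\chi_Q,\chi_Q^+$ with values in $[0,1]$ and derivatives of order $i$ bounded by $C(\eta\ell(Q))^{-i}$. The first is supported inside $Q$ and equals one at distance at least $\eta\ell(Q)$ from its boundary. The second equals one near $Q$ and vanishes at distance at least $\eta\ell(Q)$ from $Q$.

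Each block has a *gate* $g$ for its top, with cube $Q_g=Q$, cutoff $\chi_g=\chi_Q$ and sign $s_g=1$. A hole gives a second gate, with $Q_g=Q'$, $\chi_g=\chi_Q\chi_{Q'}^+$ and $s_g=-1$. Each cube belongs to at most two gates. Write $\ell_g=\ell(Q_g)$ and $b_g=b_{Q_g}(\mu)$.

For block $j$, choose an *anchor* site $z_j$ in its smallest gate cube, and set $z_g=z_j$ for its gates. Define
$$\phi_j=\sum_{g\in j}s_g\chi_g,\qquad T_g\mu=(I-J_{z_g})(\chi_g\mu),\qquad u_j=\sum_{g\in j}s_gT_g\mu=(I-J_{z_j})(\phi_j\mu).$$
A site of block $j$ is a *transition site* if $\phi_j\ne1$ there.

**Lemma 5.** *Each site is a transition site with probability at most $C\sqrt\eta$.*

*Proof:* Fix a site $x$, and let $Q_\ell$ be its cube of side $\ell\le1$. Call $\ell$ *$\gamma$-bad* if $x$ is within $\gamma\ell$ of $\partial Q_\ell$. This has probability at most $2d\gamma$.

For an integer $M\ge2$, let $\mathcal E_M$ be the event that some $\eta$-bad $\ell$ has $n(Q_\ell)<M\le n(B(x,2\ell))$. Let $r_M$ be the least radius whose ball around $x$ contains $M$ sites; if none exists, the event is empty. Such an $\ell$ is at least $r_M/2$ and is also $(r_M/\ell)$-bad. Hence
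$$\Pr(\mathcal E_M)\le2d\sum_{\ell\ge r_M/2}\min(\eta,r_M/\ell)\le C\sqrt\eta .$$

A transition at a hole implies $\mathcal E_m$. By (2), crowded tops and unit tops involve only a bounded number of deterministic levels. For any other top $Q$, the parent has a larger value of $[\cdot]$, so a transition implies $\mathcal E_{([Q]+1)m}$. This settles the case $[Q]=0$.

Suppose $[Q]\ge1$, so $\ell(Q)\ge r_m$. Choose a dyadic $\ell_1\in[r_m/\sqrt\eta,2r_m/\sqrt\eta)$ and put $\ell_2=\ell_1/\sqrt\eta$. The case $\ell(Q)\le\ell_2$ involves $O(\log(1/\eta))$ deterministic levels. In the remaining case, unless $\ell_1$ or $\ell_2$ is $\sqrt\eta$-bad,
$$B(x,r_m)\subseteq Q_{\ell_1}\subseteq B(x,\ell_1)\subseteq Q_{\ell_2}\subseteq Q .$$
The cube $Q_{\ell_1}$ has at least $m$ sites and contains $x$, so it contains the hole. Thus $[Q]=\lfloor n(B(x,\ell_1))/m\rfloor$, which does not depend on the shift. One more event $\mathcal E_M$ covers this case. ■

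Fix the shift, and retain all crowded blocks and any subcollection of the ordinary blocks. Below, sums range over retained blocks and their gates. Let $\beta^2=\sum b_g^2$, summed over the gates of ordinary blocks only.

At scale $t$, call $g$ *large* if $\ell_g>\Lambda t$, and *small* otherwise. Put $\phi_{j,t}=\sum_{g\in j\text{ large}}s_g\chi_g$. If a hole is small, all blocks inside it have only small gates. So the $\phi_{j,t}$ are supported in disjoint unions of grid cubes of side greater than $\Lambda t$. They satisfy the hypotheses of Lemma 4(ii).

**Lemma 6.** *For real $\mu$,*
$$\Big(\sum_{j\text{ ordinary}}\|u_j\|^2+\sum_{Q\text{ crowded}}\|\chi_Q\mu\|_{\rho_Q}^2\Big)^{1/2}\le(1+C\delta)\|\mu\|+C'\beta .$$

*Proof:* The noise terms sum to at most $\tau^2|\mu|_2^2$. For a crowded block, $\sigma_{\rho_Q}\le\sigma_{\rho_0}$, and its gate is large throughout the support of $\sigma_{\rho_Q}$. For an ordinary block and $\psi=w_{x,t}$,
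$$u_j(\psi)=\mu(\phi_{j,t}\psi)-\sum_{g\in j\text{ large}}s_g\mu(\chi_g\psi_{z_g})+\sum_{g\in j\text{ small}}s_gT_g\mu(\psi).$$
Lemma 4 controls the first terms together with the crowded blocks.

The term of a large gate is at most $C'(\ell_g/t)^\kappa\ell_g^{-\nu}b_g$. By Taylor's theorem, that of a small gate is at most $C'(\ell_g/t)^{\kappa+1}\ell_g^{-\nu}b_g$. Both vanish outside a set of centers $x$ of volume $C't^d$. Since $\kappa<\nu<\kappa+1$, the squared terms of gate $g$ integrate against $\sigma_{\rho_0}$ to at most $C'b_g^2$. Minkowski's inequality completes the proof. ■

### E. The Remainder

Let $P_0$ consist of the anchors and the sites where $\sum_j\phi_j\ne1$. The remainder $\mu_0=\mu-\sum_ju_j$ is supported on $P_0$. For $u=(\lambda,n)$, define
$$\|u\|_*=\sup\{\lambda(F)+n\cdot e:\ \|F\|_{C^\nu}\le1,\ |e|_\infty\le\tau\}.$$
An *atom* is a vector supported on at most two sites with $\|\cdot\|_*\le C$.

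**Lemma 7.** *Suppose there are $N_g$ gates. There are atoms $v_i$ and weights $\vartheta_i>0$, independent of $\mu$, with $\sum_i\vartheta_i\le C|P_0|/\delta+C'N_g$, such that*
$$\mu_0=\sum_i\vartheta_ia_iv_i,\qquad\sum_i\vartheta_ia_i^2\le C\delta\|\mu\|^2 .$$

*Proof:* A term $cv$ given weight $\vartheta$ contributes $c^2/\vartheta$ to the last sum. Expand the noise component of $\mu_0$ into its coordinates, each with weight $1/\delta$. It remains to expand the first component.

For dyadic $\ell\le1$, take nested maximal $\ell$-separated subsets $N_\ell\subseteq P_0$. Take a smooth partition of unity $\omega_Q$ at each scale, consisting of bounded multiples of bumps. Let $y_Q$ be a point of $N_{\ell(Q)}$ nearest to the center of $Q$. Define
$$E_\ell u=\sum_{\ell(Q)=\ell}J_{y_Q}(\omega_Qu),\qquad\mu^\ell=\mu-\sum_{\ell_g>\ell}s_gT_g\mu .$$
The vector $\mu^\ell$ is supported within $2\ell$ of $P_0$, so only cubes within $C\ell$ of $P_0$ matter. For a sufficiently small $\ell_0$, the first component of $\mu_0$ equals $E_{\ell_0}\mu^{\ell_0}$. Telescoping writes this as
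$$E_1\mu+\sum_{\ell_0\le\ell<1}\Big[(E_\ell-E_{2\ell})\mu^\ell-\sum_{\ell_g=2\ell}s_gE_{2\ell}T_g\mu\Big]. \tag{3}$$
The term $E_1\mu$ consists of boundedly many atoms with coefficients at most $Cb_Q$. Give each weight $1/\delta$. Next,
$$(E_\ell-E_{2\ell})\mu^\ell=\sum_{Q,Q'}(J_{y_Q}-J_{y_{Q'}})(\omega_Q\omega_{Q'}\mu^\ell),$$
where $Q,Q'$ have sides $\ell,2\ell$. A nonzero summand has distinct $y=y_Q$ and $y'=y_{Q'}$ in $N_\ell$, with $\ell\le|y-y'|\le C\ell$. It is a combination of the atoms
$$F\mapsto\ell^{|\alpha|-\nu}\,\partial^\alpha(F-F_{y'})(y),\qquad|\alpha|\le\kappa,$$
with coefficients $\ell^\nu\mu^\ell(\psi)$, where $\psi$ is a bounded multiple of a bump for $Q$.

There are at most $C|P_0|$ such summands. Indeed, charge a pair to an endpoint that leaves the nets first as $\ell$ increases. At the last scale containing that endpoint, the other is one of boundedly many nearby net points. The pair determines $\ell,Q,Q'$ up to boundedly many choices.

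With $\Phi=\sum_j\phi_{j,\ell}$, we have
$$\mu^\ell(\psi)=\mu((1-\Phi)\psi)+\sum_{\ell_g>\Lambda\ell}s_g\mu(\chi_g\psi_{z_g})-\sum_{\ell<\ell_g\le\Lambda\ell}s_gT_g\mu(\psi).$$
Treat these contributions as separate terms. The first gives a coefficient at most $Cb_Q$, because $\eta\Lambda\ge1$. Give it weight $1/\delta$.

Each gate contribution gives a coefficient at most $C'(\ell/\ell_g)^{\nu-\kappa}b_g$. Each gate occurs in at most $C'$ nonzero terms per level. Give these terms weight $K(\ell/\ell_g)^{\nu-\kappa}$, with $K$ a sufficiently large constant of type $C'$.

Finally, $T_g\mu$ annihilates polynomials of degree at most $\kappa$. Thus, for $\ell_g=2\ell$,
$$E_{2\ell}T_g\mu=\sum_{Q'}(J_{y_{Q'}}-J_{y_{Q_g}})(\omega_{Q'}T_g\mu).$$
This gives boundedly many atoms with coefficients at most $C'b_g$. Give each weight $K$. Summing the geometric series over levels and applying Lemma 3 proves both bounds. ■

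The same expansion, with no gates and unit weights, applies to any vector $u$ supported on $h$ sites. Cauchy–Schwarz then gives
$$\|u\|_*\le C\sqrt h\,\|u\|. \tag{4}$$

### F. Replacing Jets by Measurements

The pieces constructed so far contain jets, which no worker measures. Let $\mathcal T$ be the operator of Theorem 1 for $P$. For $u=(\lambda,n)$ supported on $P$, define a real vector $Ru$ by
$$(Ru)\cdot g=\lambda(\mathcal Tg)+n\cdot(g-\mathcal Tg|_P),\qquad g\in\mathbb R^P .$$
The map $R$ is linear and fixes real vectors. It sends all vectors supported at $z$ into $\mathbb R^{S_z}$, for a set $S_z$ of at most $D+1$ sites. Theorem 1, duality and the Sobolev embedding $H^s\subset C^\nu$ give
$$\|Ru\|\le C\|u\|_*. \tag{5}$$

The next lemma is where weakness is used.

**Lemma 8.** *Let $P$ be $(a,p,\zeta)$-weak in $B(0,1)$, with $\zeta\le1/C'$. Let $z\in P$ and $H(z)<8\ell\le8$. If $v$ is real and supported on at most $p-p'$ sites, and $u=(I-J_z)v$, then*
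$$\|Ru-u\|\le C'\big(|v|_{z,\ell}+\zeta\|u\|\big).$$

*Proof:* There is a strong ball $B(z',\ell')$ with $\ell'+|z-z'|<8\ell$. By the min–max principle, it contains a set $A'$ of at most $p'$ sites and an $a$-dimensional space $\mathcal C\subseteq\mathbb R^{A'}$ on which $|c|_{z',\ell'}\ge\zeta'\|c\|_{\ell'}$. Apply Lemma 2 to both terms of
$$(I-J_z)c=(I-J_{z'})c+(I-J_z)J_{z'}c .$$
This gives
$$\|(I-J_z)c\|\le C'|c|_{z,\ell}\qquad(c\in\mathcal C). \tag{6}$$

Let $A=A'\cup\operatorname{supp}v$. Weakness gives a subspace $\mathcal X\subseteq\mathbb R^A$ of codimension at most $a$. Since $\|x\|_1\le C\|(I-J_z)x\|+C|x|_{z,1}$, for small $\zeta$ we obtain
$$|x|_{z,1}\le C\zeta\|(I-J_z)x\|\qquad(x\in\mathcal X). \tag{7}$$
Together, (6) and (7) force $\mathcal X\cap\mathcal C=0$. Hence $v=x+c$ with $x\in\mathcal X$ and $c\in\mathcal C$.

Put $\Gamma=\|(I-J_z)c\|$. The same inequalities give
$$\Gamma\le C'(|v|_{z,\ell}+|x|_{z,1}),\qquad|x|_{z,1}\le C\zeta(\|u\|+\Gamma).$$
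For small $\zeta$, both quantities are therefore at most $C'(|v|_{z,\ell}+\zeta\|u\|)$. The vector
$$J_zv-c=J_zx-(I-J_z)c$$
obeys the same bound and is supported on at most $p'+1$ sites. Finally, $Ru-u=(I-R)(J_zv-c)$. Apply (4) and (5). ■

### G. Splitting the Crowded Blocks

Let $Q$ be crowded, $U=P\cap Q$ and $\|\cdot\|'=\|\cdot\|_{\rho_Q}$. Take $N=N(\delta,1/\rho_1)$ from Lemma 2. Let $\mathsf M$ record the moments up to degree $N$ of a vector in $\mathbb R^U$.

**Lemma 9.** *For every $\gamma_0\in(0,\delta]$ there is an $n_0$, independent of $P$, such that the following holds if $|U|\ge n_0$. There is a family $(\theta_G,I_G,A_G)$ satisfying (S1) and (S2) on $U$ with error $C\delta$, with $|A_G|\le C'$. Its total weight is $1/\gamma\le C\delta|U|$, where $\gamma\le\gamma_0$. Each $v\in\mathbb R^U$ has pieces $v_G\in\mathbb R^{A_G}$, equal to $v$ on $I_G$, with*
$$\sum_G\theta_Gv_G=v,\qquad\mathsf Mv_G=\gamma\mathsf Mv,\qquad\sum_G\theta_G\|v_G-\gamma v\|'^2\le(1+C\delta)\|v\|'^2 .$$

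*Proof:* Call a vector *sparse* if it has at most $p'$ nonzero entries. We first find a set $F\subseteq U$ of at most $C'$ sites such that every sparse $x$ admits $c\in\mathbb R^F$ with
$$\mathsf M(x-c)=0,\qquad\|x-c\|'^2\le(1+\delta)\|x\|'^2. \tag{8}$$

Let $h$ be the rank of $\mathsf M$. Choose $h$ sparse unit vectors whose images have maximum volume, and use these images as coordinates. Every sparse $x$ then has $|\mathsf Mx|_\infty\le\|x\|'$. Start with $F$ equal to the union of their supports.

Let $\Pi_F$ be the orthogonal projection onto $\mathbb R^F$ for $\|\cdot\|'$, and put $\mathcal I_F=\mathsf M\Pi_F\mathsf M^*$. Initially $\mathcal I_F\succeq I/h$. Every subset $F$ of $U$ is $(\delta,p')$-splittable, so (S3) and Cauchy–Schwarz give $\mathcal I_F\preceq4h|F|I$.

Whenever a sparse $x$ has $x^\perp=x-\Pi_Fx$ satisfying
$$(\mathsf Mx^\perp)^{\mathsf T}\mathcal I_F^{-1}(\mathsf Mx^\perp)>\delta\|x^\perp\|'^2,$$
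add its support to $F$. This multiplies $\det\mathcal I_F$ by more than $1+\delta$. After $i$ steps,
$$(1+\delta)^i\le\big(4h^2p'(h+i)\big)^h,$$
so the process stops after at most $C'$ steps. At that point, the moments of every $x^\perp$ are matched by a vector of $\mathbb R^F$ with squared norm at most $\delta\|x^\perp\|'^2$. Orthogonality gives (8).

Now take a $(\delta,p')$-splitting of $U$, with total weight $\Theta$ and pieces $v_i$. Let $c_i$ correct $v_i$ as in (8). Put $q=|F|/\delta$ and $\gamma=q/\Theta$. Then $1/\gamma\le2\delta|U|$, and $\gamma\le\gamma_0$ once $|U|$ is large. Draw a tuple $G=(i_1,\dots,i_q)$ independently with probabilities $\theta_i/\Theta$. Set $\theta_G=\Pr(G)/\gamma$ and
$$v_G=\sum_{l=1}^q(v_{i_l}-c_{i_l})+\gamma\sum_i\theta_ic_i .$$
Its mean is $\gamma v$ and its moments are $\gamma\mathsf Mv$. By independence, its variance is at most $\gamma(1+\delta)^2\|v\|'^2$. This proves the three displayed properties.

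Let $A_G=F\cup\bigcup_lA_{i_l}$. Let $I_G$ consist of the sites outside $F$ that belong to some $I_{i_l}$ and to no other sampled $A_{i_{l'}}$. No site's coverage in (S1) increases. Each light site outside $F$ retains at least a fraction $1-2\gamma$ of its coverage. The added size is at most $|F|/\gamma\le2\delta|U|$. This gives (S2) for large $|U|$. ■

Apply the lemma to $v=\chi_Q\mu$, with anchor $z$, and set
$$u_G=(I-J_z)v_G=(v_G-\gamma v)+\gamma(I-J_z)v .$$
Then $\sum_G\theta_Gu_G=(I-J_z)v$. Lemma 2, together with $\|v\|_{\ell(Q)}\le C'\|v\|'$, gives
$$\Big(\sum_G\theta_G\|u_G\|^2\Big)^{1/2}\le(1+C\delta+C'\sqrt{\gamma_0})\|v\|',\qquad\sum_G\theta_G|v_G|_{z,\ell(Q)}^2\le C'\gamma_0\|v\|'^2. \tag{9}$$

### H. Completing the Induction

*Proof of Proposition 1:* Choose the remaining parameters in this order:

1. $\gamma_0$ and $\zeta$ so small that $C'(\sqrt{\gamma_0}+\zeta)\le\delta$;
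2. an integer $T$ so large that $C'/\sqrt T\le\delta$;
3. an integer $M\ge\max(n_0,C'/\delta^2)$;
4. $p\ge C'TM^T/\delta^2$, large enough to exceed every piece size below by $p'$.

If $|P|\le p$, use the single piece $P$. Otherwise build $T$ block systems, with $m=M^t$ for $t=1,\dots,T$. By Lemma 5, we can fix a shift for which the average number of transition sites is at most $C\delta^2|P|$.

In system $t$, discard an ordinary block if one of its gate cubes is a gate cube in a later system. Later systems have at most $C(|P|/M^{t+1}+T)$ gate cubes. So at most $C(|P|/M+TM^T)\le C\delta^2|P|$ sites are discarded. Each cube now serves retained ordinary blocks in at most one system, and Lemma 3 gives
$$\sum_{t=1}^T\beta_t^2\le C\|\mu\|^2. \tag{10}$$
The average of $|P_0|$ over the systems is at most $C\delta^2|P|$.

In each system, use the following real pieces:

- $Ru_j$, with weight one, for each retained ordinary block;
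- $Ru_G$, with weight $\theta_G$, for each crowded block;
- $a_iRv_i$, with weight $\vartheta_i$, for each atom of Lemma 7.

Their weighted sum is $R\mu=\mu$.

For an ordinary block with anchor $z$, let $A$ consist of its sites and $S_z$. Let $I$ consist of its sites outside $S_z$ at which $\phi_j=1$. For a crowded piece, use $A_G\cup S_z$ and $(I_G\cap\{\chi_Q=1\})\setminus S_z$. For an atom, let $I=\emptyset$ and let $A$ be the union of the sets $S_z$ over its support. These sets do not depend on $\mu$, and each piece agrees with $\mu$ on its set $I$.

Divide all weights by $T$ and combine the systems. Property (S1) holds because blocks within a system are disjoint. Property (S2) holds with error $C\delta$, by the bounds on $|P_0|$ and on the number of blocks, together with Lemmas 7 and 9.

It remains to bound the variance. Every gate cube contains the leaf of its anchor, so (2) allows us to apply Lemma 8 at the smallest gate side $\ell$ of each block. For an ordinary block,
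$$|\phi_j\mu|_{z_j,\ell}\le\sum_{g\in j}|\chi_g\mu|_{z_j,\ell_g}\le C'\sum_{g\in j}b_g .$$
For crowded pieces we use (9). Lemmas 6 and 8 then bound the weighted sum of squared norms of all block pieces in system $t$ by
$$\big((1+C\delta)\|\mu\|+C'\beta_t\big)^2 .$$
By (5) and Lemma 7, the atoms add at most $C\delta\|\mu\|^2$. Averaging over $t$ and using (10) gives $(1+C\delta)\|\mu\|^2$, which is (S3). ■

This completes the proofs of Theorems 4 and 2.

## V. Related Work

Incentive mechanisms based on Kriging variance reduction were studied in [2] and made differentially private in [1]. The single-price format of Section III-B comes from [1], and the exponential mechanism from [5].

Das and Kempe [6] characterized submodularity of variance reduction and solved subset selection for several covariance structures, including exponential decay on a line. Mahalanabis and Štefankovič [7] treated Gaussian free fields and Markov fields of bounded treewidth. General greedy guarantees [8]–[10] depend on submodularity ratios or spectral quantities of the instance. Other work obtains guarantees by optimizing mutual information [11] or a conservative coverage surrogate [12]. None of these gives an approximation scheme for Kriging variance reduction at arbitrary planar locations.

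Exchange algorithms go back to Fedorov [13]. Near-optimality results for experimental design, such as [14], [15], require at least as many measurements as model parameters, whereas the field here is infinite-dimensional. Local search gives approximation schemes for low-dimensional clustering [16], [17]. Our comparison of a local and a global optimum follows that pattern, but in clustering each target uses only one selected point.

The proof borrows several other ideas. The stopping rule based on measurable derivatives is modeled on Fefferman's proof of the finiteness principle [18], and Theorem 1 is used directly. Randomly shifted grids are familiar from [19], and the count-based tree partition from [20]. Lemmas 2–4 and the expansion (3) use standard Littlewood–Paley and Whitney techniques. The maximum-volume choice in Lemma 9 is the usual Auerbach construction. The new step is the splitting theorem with constant $1+\delta$ and exact agreement on the sets $I_j$, which allows workers to be deleted as well as added.

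## VI. Conclusion

For Matérn fields with known mean and fixed non-integer smoothness in fixed dimension, bounded exchanges give an approximation scheme for Kriging variance reduction, provided the static sensors do not outnumber the selected workers. No separation between workers or lower bound on the noise is needed. The scheme also supports a nearly optimal single-price auction with a private price. The results do not cover integer smoothness, an unknown mean or worker-specific payments, and the residual-variance guarantee compares against designs with slightly fewer workers.
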